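# A Short Proof of the Besov ANOVA Approximation Theorem for Multivariate Lévy Adaptive B-Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the approximation theorem of Park, Lee and Oh for Multivariate Lévy Adaptive B-Spline Regression (MLABS). The proof interpolates each ANOVA component by piecewise polynomials on a randomly shifted grid. Newton's difference formula bounds the change in the interpolant when the grid is refined, and a geometric series gives the rate. B-splines with nearly coincident knots then reproduce the interpolant to any accuracy. The argument covers all Besov indices in the original theorem, including integrability indices below one, and retains the same bound on the number of basis terms. It requires no embedding theorem, interpolation of function spaces, Whitney inequality, or spline error estimate.

## 1 Introduction

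Consider a regression function on $[0,1]^p$ of the form

$$
f(\mathbf x)=\mu+\sum_{u\in\mathcal U}f_u(\mathbf x_u),
\qquad \mu\in\mathbb R,\quad f_u\in L^2([0,1]^{d_u}),
\tag{1}
$$

where each $u\in\mathcal U$ is a set of $d_u$ predictors and $1\le d_u\le K_{\max}$. The MLABS model of Park, Lee and Oh (2021) fits such functions by sums of tensor-product B-splines. Their main theorem concerns components in a Besov space $B^s_{a,q}([0,1]^d)$. It shows that $(N+k+1)^d$ terms of degree $k>s-1$ give an $L^2$ error of order $N^{-\rho}$, provided that $\rho=s-d(1/a-1/2)_+>0$.

A proof must turn a bound on finite differences into an approximant, and it must pass from $L^a$ to $L^2$. For $a<1$, the usual smoothing arguments are unavailable because Minkowski's inequality fails. Three groups of earlier arguments address these difficulties.

**Embedding-based arguments.** Park et al. (2021) first embed $B^s_{a,q}$ in $B^\rho_{2,\infty}$. They identify the latter with a real interpolation space between $L^2$ and $H^{k+1}$ (Triebel, 1983). They then apply the spline projection estimate of Sande, Manni and Speleers (2019) in each coordinate, and count terms with the B-spline basis theorem. Most of the analysis lies in these four quoted results.

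**Whitney-based arguments.** The standard direct route is that of DeVore and Popov (1988); see DeVore et al. (2025) and Yang and Fan (2026) for recent uses. It applies Whitney's inequality on each cube, adds the local errors through an averaged modulus of smoothness, and changes the metric by a dyadic telescoping sum. Whitney's inequality is itself a substantial result (Whitney, 1957; Brudnyi, 1970; Storozhenko and Oswald, 1978). For example, Dũng, Dũng and Hoa (2013) prove a tensor-product version for $a<1$ from Marchaud's inequality, a compactness criterion in $L^a$, and a characterization of polynomials by vanishing differences.

**Averaging-based arguments.** The work closest to ours in method is that of Storozhenko and Kryakin (1995). Developing an idea of Whitney, they prove the univariate Whitney inequality in $L^a$ by choosing interpolation nodes that depend on a parameter and averaging over it. Runovskii (1994) averages families of linear operators in periodic approximation for $a<1$. Heinrich (2008) and Van Schaftingen (2013) approximate Sobolev functions by interpolation at shifted nodes.

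We borrow the random shift from the third group and the telescoping sum from the second. The simplification is to estimate only the difference between two interpolants. On each cell, this difference depends on a fixed number of function values, so an algebraic identity controls it. We measure it in $L^2$ from the outset and take the $a$th moment over the shift. One short computation then replaces Whitney's inequality, the averaged modulus, and the embedding. The spline theory is replaced by the classical fact that B-splines tend to Bernstein polynomials as their knots coalesce (see de Boor, 2001), which we also prove.

Section 2 fixes notation, and Section 3 defines the interpolant. Section 4 states the results, and Section 5 compares the construction with the original one. The proofs are in Appendix A.

## 2 Background

### 2.1 The MLABS function class

For knots $\xi_0<\cdots<\xi_{k+1}$, the B-spline of degree $k$ is given by $B_0(\cdot\,;\xi_0,\xi_1)=\mathbf 1_{[\xi_0,\xi_1)}$ and

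$$
B_k(x;\boldsymbol\xi)
=\frac{x-\xi_0}{\xi_k-\xi_0}B_{k-1}(x;\xi_0,\ldots,\xi_k)
+\frac{\xi_{k+1}-x}{\xi_{k+1}-\xi_1}B_{k-1}(x;\xi_1,\ldots,\xi_{k+1}).
\tag{2}
$$

By induction, $B_k$ vanishes outside $[\xi_0,\xi_{k+1})$. Each weight in (2) lies in $[0,1]$ on the support of the spline it multiplies, so $0\le B_k\le2^k$.

Let $S$ be a finite nonempty set of degrees. A *basis term* is a product of between one and $K_{\max}$ B-splines in distinct predictors. Each factor has a degree in $S$ and its own strictly increasing knots, taken from a given open interval containing $[0,1]$. The class $\mathcal F(J,K_{\max},S)$ consists of the functions obtained by adding a constant to a linear combination of at most $J$ basis terms. As Park et al. (2021) specify, the knots may be arbitrarily close.

### 2.2 Besov spaces

Write $r=k+1$ and $\Delta_{\mathbf h}f(\mathbf x)=f(\mathbf x+\mathbf h)-f(\mathbf x)$. For $f$ on $[0,1]^d$, put

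$$
\omega_r(f,t)_a=\sup_{|\mathbf h|\le t}\|\Delta^r_{\mathbf h}f\|_{L^a},
$$

where the quasi-norm is taken over those $\mathbf x$ for which $\mathbf x$ and $\mathbf x+r\mathbf h$ lie in the cube. For $0<s<r$ and $0<a,q\le\infty$, the space $B^s_{a,q}$ is defined by the finiteness of

$$
\|f\|_{B^s_{a,q}}=\|f\|_{L^a}+\left(\int_0^1\{t^{-s}\omega_r(f,t)_a\}^q\,\frac{dt}{t}\right)^{1/q},
$$

with a supremum when $q=\infty$. This definition, including the choice of $r$, agrees with that of Park et al. (2021). Since $\omega_r$ is nondecreasing in $t$, restricting the integral to $[t,2t]$ gives

$$
\omega_r(f,t)_a\le 2^s(\log2)^{-1/q}\,t^s\,\|f\|_{B^s_{a,q}},\qquad 0<t\le\tfrac12.
\tag{3}
$$

## 3 Proposed Construction

Let $D=[0,1)^d$, and let $\mathcal Q_n$ be its partition into $n^d$ half-open cubes of side $1/n$. Write $\mathcal P$ for the polynomials of degree at most $k$ in each variable. Let $V_n$ be the space of functions that agree with a member of $\mathcal P$ on each cell of $\mathcal Q_n$.

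Draw a single point $Y$ uniformly from $D$, and define the grids

$$
G_n=\Bigl(Y+\frac1{rn}\mathbb Z^d\Bigr)\cap D,\qquad n\ge1.
$$

Then $G_n\subset G_{2n}$. Every $Q\in\mathcal Q_n$ meets $G_n$ in a product grid with exactly $r$ points in each direction. This includes the cells at the boundary, because the cells stay fixed while the nodes move.

For a Borel function $f:D\to\mathbb R$, let $I_nf$ be the unique element of $V_n$ that equals $f$ on $G_n$. For $f\in L^2(D)$, we fix a finite Borel representative. The operator $I_n$ is linear and reproduces $\mathcal P$.

We need two further properties. First, each of the $r^d$ Lagrange basis polynomials on a cell is a product of $kd$ factors $(x_i-t)/(t'-t)$, with $|x_i-t|\le1/n$ and $|t'-t|\ge1/(rn)$. Hence

$$
\sup_Q|I_nf|\le r^{rd}\max_{G_n\cap Q}|f|,\qquad Q\in\mathcal Q_n.
\tag{4}
$$

Second, each cell of $\mathcal Q_{rn}$ contains exactly one point of $G_n$, and that point is uniformly distributed in the cell. Hence, for Borel $\varphi\ge0$,

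$$
\mathbb E\sum_{\mathbf z\in G_n}\varphi(\mathbf z)=(rn)^d\int_D\varphi.
\tag{5}
$$

## 4 Theoretical Results

The theorems are numbered as in Park et al. (2021).

### 4.1 Universal approximation

**Theorem 1 (Universal approximation).** *For $K_{\max}\ge p$, the union of the classes $\mathcal F(J,K_{\max},S)$ over $J\ge1$ is dense in $L^2([0,1]^p)$.*

The original statement also assumes $0\in S$. Here the result follows for any degree from two lemmas that are needed for the main theorem.

### 4.2 Approximation of low-order interactions

**Theorem 2 (Besov ANOVA approximation; Park et al., 2021).** *Fix $k\in S$, and let $f$ be as in (1). Assume that each $f_u$ belongs to $B^{s_u}_{a_u,q_u}([0,1]^{d_u})$, where $0<s_u<k+1$, $0<a_u,q_u\le\infty$, and*

$$
\rho_u:=s_u-d_u\left(\frac1{a_u}-\frac12\right)_+>0.
$$

*Then, for each integer $N\ge1$, some $g\in\mathcal F(J,K_{\max},S)$ satisfies*

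$$
J\le\sum_{u\in\mathcal U}(N+k+1)^{d_u},
\qquad
\|f-g\|_{L^2([0,1]^p)}\le C\sum_{u\in\mathcal U}N^{-\rho_u}\|f_u\|_{B^{s_u}_{a_u,q_u}},
$$

*with $C$ determined by $k$, $K_{\max}$, and the Besov indices.*

**Remark.** The proof treats the components separately, so $k$ and $N$ may vary with $u$. The corollary of Park et al. (2021) on the ambient dimension also follows by their counting argument. Take $C\ge1$, $0<\varepsilon<1$, $\rho_{\min}=\min_u\rho_u$, and $N=\lceil(C/\varepsilon)^{1/\rho_{\min}}\rceil$. The error is then at most $\varepsilon\sum_u\|f_u\|_{B^{s_u}_{a_u,q_u}}$. With $K=K_{\max}$, we have $|\mathcal U|\le Kp^K$, and therefore

$$
J\le K(2k+4)^Kp^K(C/\varepsilon)^{K/\rho_{\min}}.
$$

## 5 Discussion

The proof of Theorem 2 rests on Newton's formula and the averaging identity (5). Besides basic integration theory, it uses only the density of continuous functions in $L^2$. The triangle inequality is applied in $L^2$ and never in $L^a$, which is why the case $a<1$ needs no separate argument.

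Our approximant has clustered knots, whereas the original proof uses quasi-uniform knots. Both are admissible in Theorem 2, but separated knots may be preferable in other problems, such as lower bounds on prior mass. The remark at the end of Appendix A shows that the same method gives the rate for prescribed knots, at the cost of one standard fact about splines.

## References

de Boor, C. (2001). *A Practical Guide to Splines*, revised edn. Springer.

Brudnyi, Yu. A. (1970). A multidimensional analog of a theorem of Whitney. *Mathematics of the USSR-Sbornik* 11(2), 157–170.

DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

DeVore, R. A. and Popov, V. A. (1988). Interpolation of Besov spaces. *Transactions of the American Mathematical Society* 305, 397–414.

Dũng, D., Dũng, N. V. and Hoa, N. D. (2013). Whitney's theorem for local anisotropic polynomial $L_p$-approximation, $0<p<1$. arXiv:1306.2093.

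Heinrich, S. (2008). Randomized approximation of Sobolev embeddings. In *Monte Carlo and Quasi-Monte Carlo Methods 2006*, Springer, 445–459.

Park, S., Lee, J. and Oh, J. (2021). Multivariate Lévy adaptive B-spline regression. arXiv:2108.11863, revised version.

Runovskii, K. V. (1994). On families of linear polynomial operators in $L_p$-spaces, $0<p<1$. *Russian Academy of Sciences. Sbornik. Mathematics* 78(1), 165–173.

Sande, E., Manni, C. and Speleers, H. (2019). Sharp error estimates for spline approximation: explicit constants, $n$-widths, and eigenfunction convergence. *Mathematical Models and Methods in Applied Sciences* 29(6), 1175–1205.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd edn. Cambridge University Press.

Storozhenko, È. A. and Kryakin, Yu. V. (1995). Whitney's theorem in the $L^p$-metric, $0<p<\infty$. *Sbornik: Mathematics* 186(3), 435–445.

Storozhenko, È. A. and Oswald, P. (1978). Jackson's theorem in the spaces $L^p(\mathbb R^k)$, $0<p<1$. *Siberian Mathematical Journal* 19, 630–640.

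Triebel, H. (1983). *Theory of Function Spaces*. Birkhäuser.

Van Schaftingen, J. (2013). Approximation in Sobolev spaces by piecewise affine interpolation. arXiv:1312.5986.

Whitney, H. (1957). On functions with bounded $n$th differences. *Journal de Mathématiques Pures et Appliquées* 36, 67–95.

Yang, Y. and Fan, J. (2026). Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152.

## Appendix A: Proofs of the Theoretical Results

We write $\|\cdot\|_2$ for the norm of $L^2(D)$. The constant $C$ may change from line to line, and it depends only on $d$, $k$, and the Besov indices.

### A.1 Proof of Theorem 1

**Lemma A.1 (Convergence of the interpolants).** *If $f\in L^2(D)$, then $\mathbb E\|f-I_nf\|_2^2\to0$ as $n\to\infty$.*

*Proof.* By (4) and (5), every $w\in L^2(D)$ satisfies

$$
\mathbb E\|I_nw\|_2^2\le Cn^{-d}\,\mathbb E\sum_{\mathbf z\in G_n}|w(\mathbf z)|^2\le C\|w\|_2^2.
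$$

Let $v$ be continuous on $[0,1]^d$. Applying (4) to $v-v(\mathbf x)$ bounds $|I_nv(\mathbf x)-v(\mathbf x)|$ by $C$ times the oscillation of $v$ on the cell containing $\mathbf x$. Thus $I_nv\to v$ uniformly in $\mathbf x$ and $Y$. Taking $w=f-v$, we obtain

$$
\limsup_{n\to\infty}\mathbb E\|f-I_nf\|_2^2\le C\|f-v\|_2^2.
$$

The right side can be made arbitrarily small by the choice of $v$. ∎

**Lemma A.2 (Piecewise polynomials as limits of B-splines).** *Each element of $V_m$ is an $L^2(D)$ limit of linear combinations of $(rm)^d$ tensor-product B-splines of degree $k$, with strictly increasing knots in $(0,1)$.*

*Proof.* Fix an interval $(\alpha,\beta)\subseteq(0,1)$ and a point $x=\alpha+t(\beta-\alpha)$ with $0<t<1$. Let the knots $\xi_0<\cdots<\xi_{k+1}$ vary in $(\alpha,\beta)$ so that the last $j+1$ tend to $\beta$ and the others tend to $\alpha$. We claim that

$$
B_k(x;\boldsymbol\xi)\to b_{j,k}(t):=\binom kj t^j(1-t)^{k-j},\qquad 0\le j\le k.
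$$

This is clear for $k=0$. For $k\ge1$, induction shows that the first term of (2) tends to $t\,b_{j-1,k-1}(t)$ when $j\ge1$. When $j=0$, that term is eventually zero, because its support shrinks to $\alpha$. Similarly, the second term tends to $(1-t)b_{j,k-1}(t)$ when $j<k$ and is eventually zero when $j=k$. Pascal's rule gives the claim.

The polynomials $b_{0,k},\ldots,b_{k,k}$ vanish to different orders at zero, so they form a basis of the polynomials of degree at most $k$. Their rescaled tensor products, each restricted to one cell of $\mathcal Q_m$, therefore form a basis of $V_m$ with $(rm)^d$ elements. By the claim and bounded convergence, each of these elements is an $L^2$ limit of single tensor-product B-splines. ∎

*Proof of Theorem 1.* Take $d=p$ and any $k\in S$. By Lemma A.1, $\bigcup_mV_m$ is dense in $L^2(D)$. By Lemma A.2, $V_m$ lies in the closure of $\mathcal F((rm)^p,K_{\max},S)$. ∎

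### A.2 Proof of Theorem 2

**Lemma A.3 (One refinement step).** *If $f\in L^2(D)$, $0<a\le2$, and $h=1/(2rn)$, then*

$$
\mathbb E\|I_{2n}f-I_nf\|_2^a\le C\,n^{d(1-a/2)}\,\omega_r(f,h)_a^a.
$$

*Proof.* Write $\Delta_i=\Delta_{h\mathbf e_i}$, where $\mathbf e_i$ is the $i$th coordinate vector. For $\mathbf x\in D$, set $\delta_i(\mathbf x)=\Delta_i^rf(\mathbf x)$ if $\mathbf x+rh\mathbf e_i\in D$, and $\delta_i(\mathbf x)=0$ otherwise. Fix $Y$ and $Q\in\mathcal Q_n$, and put

$$
M_Q=\max_{1\le i\le d}\ \max_{\mathbf z\in G_{2n}\cap Q}|\delta_i(\mathbf z)|.
$$

The points of $G_{2n}\cap Q$ have the form $\mathbf z_0+h\boldsymbol\ell$ with $\boldsymbol\ell\in\Lambda=\{0,\ldots,2r-1\}^d$. Translation by $h\boldsymbol\ell$ is the operator $\prod_i(1+\Delta_i)^{\ell_i}$. Expanding it gives Newton's formula

$$
f(\mathbf z_0+h\boldsymbol\ell)=\sum_{\boldsymbol\gamma\in\Lambda}\binom{\ell_1}{\gamma_1}\cdots\binom{\ell_d}{\gamma_d}\,\Delta_1^{\gamma_1}\cdots\Delta_d^{\gamma_d}f(\mathbf z_0),
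\qquad\boldsymbol\ell\in\Lambda.
$$

The terms with all $\gamma_i<r$ add up to $P(\mathbf z_0+h\boldsymbol\ell)$ for a single polynomial $P\in\mathcal P$. Every other term contains a factor $\Delta_i^r$ for some $i$. Such a term is a linear combination, with coefficients bounded by $C$, of the values $\delta_i(\mathbf z_0+h\boldsymbol\ell')$ for $\mathbf 0\le\boldsymbol\ell'\le\boldsymbol\gamma-r\mathbf e_i$. Hence

$$
\max_{G_{2n}\cap Q}|f-P|\le CM_Q.
\tag{6}
$$

Both $I_n$ and $I_{2n}$ reproduce $P$, and $G_n\subset G_{2n}$. Applying (4) to $Q$ and to its subcells in $\mathcal Q_{2n}$, we get

$$
|I_{2n}f-I_nf|=|I_{2n}(f-P)-I_n(f-P)|\le CM_Q\quad\text{on }Q.
$$

We now sum over the cells. Since $t\mapsto t^{a/2}$ is subadditive,

$$
\|I_{2n}f-I_nf\|_2^a
\le C\Bigl(n^{-d}\sum_{Q\in\mathcal Q_n}M_Q^2\Bigr)^{a/2}
\le Cn^{-da/2}\sum_{i=1}^d\sum_{\mathbf z\in G_{2n}}|\delta_i(\mathbf z)|^a.
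\tag{7}
$$

By (5), the inner sum has expectation $(2rn)^d\int_D|\delta_i|^a\le(2rn)^d\,\omega_r(f,h)_a^a$. ∎

*Proof of Theorem 2.* First consider one component. We drop the subscript $u$ and write $A=\|f\|_{B^s_{a,q}}$. If $A=0$, the zero function represents the component exactly, so assume $A>0$.

By (3), $\omega_r(f,t)_a\le CAt^s$ for $t\le1/2$. If $a>2$, then $\rho=s$ and $\omega_r(f,t)_2\le\omega_r(f,t)_a$, so we may replace $a$ by $2$ while keeping $A$ and $\rho$. With $a\le2$, we have $d(1-a/2)-sa=-\rho a$, and Lemma A.3 gives

$$
\mathbb E\|I_{2n}f-I_nf\|_2^a\le C(An^{-\rho})^a,\qquad n\ge1.
$$

Put $\theta=\min(a,1)$, so that $\|\cdot\|_2^\theta$ is subadditive. For all $m,L\ge1$, telescoping and Jensen's inequality give

$$
\mathbb E\|f-I_mf\|_2^\theta
\le\mathbb E\|f-I_{2^Lm}f\|_2^\theta+C(Am^{-\rho})^\theta\sum_{j=0}^{L-1}2^{-j\rho\theta}.
$$

As $L\to\infty$, the first term tends to zero by Lemma A.1, and the series converges because $\rho>0$. Therefore

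$$
\mathbb E\|f-I_mf\|_2^\theta\le C(Am^{-\rho})^\theta.
\tag{8}
$$

Choose $m=\lfloor N/r\rfloor+1$, so that $N<rm\le N+k+1$. By (8), some value of $Y$ gives $\|f-I_mf\|_2\le CAN^{-\rho}$. By Lemma A.2, this function $I_mf$ lies within $AN^{-\rho}$ of a linear combination of $(rm)^d\le(N+k+1)^d$ tensor-product B-splines of degree $k$.

Restoring the subscripts, we have for each $u$ a combination $g_u$ of at most $(N+k+1)^{d_u}$ basis terms such that

$$
\|f_u-g_u\|_{L^2([0,1]^{d_u})}\le CN^{-\rho_u}\|f_u\|_{B^{s_u}_{a_u,q_u}}.
$$

Set $g(\mathbf x)=\mu+\sum_{u\in\mathcal U}g_u(\mathbf x_u)$, which has the stated number of terms. A function of $\mathbf x_u$ has the same $L^2$ norm on $[0,1]^p$ as on $[0,1]^{d_u}$, so the triangle inequality gives the stated error bound. ∎

**Remark (Prescribed knots).** This variant is not needed for Theorem 2. Fix a partition of $[0,1]$ whose longest interval has length $H$, and let $\mathcal S$ be the tensor-product space of degree-$k$ splines with these simple knots. The standard quasi-interpolant (Schumaker, 2007, Chapter 12) is a linear map $T$ from the bounded measurable functions on $D$ into $\mathcal S$. It reproduces $\mathcal P$ and satisfies

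$$
|Tv(\mathbf x)|\le C\sup\{|v(\mathbf y)|:\mathbf y\in D,\ \|\mathbf y-\mathbf x\|_\infty\le rH\}.
$$

Take $m=\lfloor1/H\rfloor$. For $Q\in\mathcal Q_m$, let $Q^*$ be the box formed by the cells at most $r$ steps from $Q$ in each coordinate. Newton's formula on $G_{2m}\cap Q^*$ gives (6) with $n=m$ and with $Q^*$ in place of $Q$. By (4), $|I_mf-P|\le CM_{Q^*}$ on $Q^*$, and hence $|TI_mf-I_mf|\le CM_{Q^*}$ on $Q$.

Each node lies in at most $(2r+1)^d$ of the boxes $Q^*$, so the final bound in (7), with $n=m$, also holds for $\|TI_mf-I_mf\|_2^a$. Combining its expectation with (8) gives

$$
\inf_{g\in\mathcal S}\|f-g\|_2\le CH^\rho\|f\|_{B^s_{a,q}}.
$$

For quasi-uniform partitions, this is the componentwise estimate of Park et al. (2021).
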